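# Data-Driven Wavelet Estimation of the Probabilities of Modal Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift clustering divides the sample space into the basins of attraction of the density gradient. We study how accurately the probability of such a cluster, trimmed to a compact region of positive density, can be estimated. The density on $\mathbb R^d$, $d\ge2$, is assumed to be close to a Morse–Smale density and to have a gradient of Hölder smoothness $s>\max\{3,d/2+1\}$. For a cluster touching other clusters, let $\kappa$ be the smallest ratio, over the critical points it shares with them, between the sum of the positive Hessian eigenvalues and the absolute sum of the negative ones. If $\kappa>s/(2s+3)$, the local minimax rate is $n^{-s/(2s+3)}$, which is the rate for a *univariate* density derivative. If $\kappa<s/(2s+3)$, it is slower by a power of $n$. We find the exact exponent when every shared critical point is a local minimum or has one positive eigenvalue, as always happens in the plane. A data-driven wavelet estimator attains our upper bounds, up to a logarithmic factor, without knowing $s$ or $\kappa$.

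**Keywords** Wavelet · Density derivative · Modal clustering · Data-driven · Minimax rate

**Mathematics Subject Classification** 62G07 · 62G20 · 62H30 · 42C40 · 37D15

## 1 Introduction

A main use of density derivatives is mean shift clustering [7, 14]: each point climbs along the density gradient, and points reaching the same mode form a cluster. The first number reported for a cluster is usually its probability. Examples are the frequency of a cell type in cytometry and, for an electron density, the electron population of an atom [2]. Let $X_1,\dots,X_n$ be i.i.d. with an unknown density $f$ on $\mathbb R^d$. Our aim is to estimate the probability of a cluster of $f$.

For $d=1$ the clusters are intervals between local minima, so the problem comes down to estimating $f'$ at a point. When $f'$ has Hölder smoothness $s$, Cao and Zeng [5] obtained the point-wise rate $n^{-s/(2s+3)}$ with a linear wavelet estimator, and lost only a logarithmic factor with a data-driven one. Casa et al. [6] computed the asymptotic error of univariate modal clustering.

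For $d\ge2$ the boundary of a cluster is an invariant set of a differential equation, and it depends on $f$ in a nonlinear and nonlocal way. Chen et al. [8] bounded its Hausdorff error by the uniform error of the gradient, whose rate is $(\ln n/n)^{s/(2s+2+d)}$. Limit theory for single integral curves was developed by Koltchinskii et al. [15] and by Arias-Castro and Qiao [1]. Qiao [19] studied integrals over level sets, where averaging over a hypersurface improves the rate. To our knowledge, the optimal rate for a cluster probability was not known in any dimension $d\ge2$.

This paper treats trimmed cluster probabilities near a sufficiently smooth Morse–Smale density. We first prove an expansion with a quadratic remainder. Its linear term integrates the normal derivative over the cluster boundary against a weight that may be unbounded. We then construct a data-driven estimator and prove an oracle inequality with a matching lower bound. Finally, we show that a threshold condition on the Hessians at the boundary critical points decides whether the univariate rate of [5] survives in dimension $d$.

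The statistical tools are a one-step correction, wavelet thresholding [10], the modulus of continuity of Donoho and Liu [11], Lepski's rule [16] and the constrained risk argument of Brown and Low [4]. The linear term has the form of Ruelle's response formula [20], and our way of propagating densities on discs follows Dolgopyat [9].

### 1.1 Wavelets, Flows and Function Classes

Let $d\ge2$ and $s_d:=\max\{3,d/2+1\}$, and fix $\bar s>s_d$. Let $\{\psi_\alpha\}$ be an orthonormal tensor Daubechies basis of $L^2(\mathbb R^d)$ of class $C^{\bar s+2}$. The level of $\psi_\alpha$ is $|\alpha|\ge0$, with the scaling functions at level $0$. Put $g_\alpha:=\langle g,\psi_\alpha\rangle$ and
$$q_\alpha(s):=2^{-|\alpha|(s+1+d/2)},\qquad \|g\|_{(s)}:=\sup_\alpha |g_\alpha|/q_\alpha(s).$$
For $0<s\le\bar s$ this is an equivalent norm on $B^{s+1}_{\infty,\infty}$ [17], so $s$ is the smoothness of $\nabla g$. Since the wavelets have compact support,
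$$\|g\|_{C^l}\lesssim\sum_{j\ge0}2^{j(l+d/2)}\sup_{|\alpha|=j}|g_\alpha|,\qquad 0\le l\le4.\tag{1.1}$$
We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ when $A\lesssim B\lesssim A$. The symbol $\mathcal H$ denotes $(d-1)$-dimensional Hausdorff measure.

Let $\Phi_t$ be the flow of $\dot x=\nabla f(x)$. For a critical point $z$, the stable manifold $W^s(z)$ consists of the points tending to $z$ as $t\to\infty$, and the unstable manifold $W^u(z)$ of those tending to $z$ as $t\to-\infty$. A *basin* is the stable manifold of a mode.

Fix a density $f_0$ with $\|f_0\|_{C^4}<\infty$ and a regular value $a_0>0$ of $f_0$. The set $K:=\{f_0\ge a_0\}$ is compact. Throughout we impose the Morse–Smale condition, which is generic [3].

**(MS)** The critical points of $f_0$ in $K$ are nondegenerate, and their stable and unstable manifolds meet transversally.

Only critical points in $K$ are considered. Fix a mode $m$ of $f_0$. Fix also a smooth weight $0\le w\le1$, supported in the interior of $K$ and positive at the critical points. For $f$ close to $f_0$ in $C^2(K)$, let $C_f$ be the basin of the mode of $f$ near $m$. The target is
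$$\pi(f):=\int_{C_f}wf\,dx .$$
The weight removes the tails, where (MS) gives no control of the flow. Since $K$ is forward invariant, $\pi(f)$ depends only on $f|_K$.

At a critical point $z$, let $k(z)$ be the number of positive eigenvalues of $\nabla^2f_0(z)$ and $\mu(z)$ their sum. Denote the negative eigenvalues by $-\lambda_l(z)$ and put $\Lambda(z):=\sum_l\lambda_l(z)$.

Let $\mathcal Z$ be the set of critical points lying in the closures of both $C_{f_0}$ and another basin. We assume $\mathcal Z\neq\emptyset$, which means that the cluster touches another one. Define
$$\kappa:=\min_{z\in\mathcal Z}\frac{\mu(z)}{\Lambda(z)},\qquad \gamma:=\frac{s}{2s+3},\tag{1.2}$$
with $\mu/0=\infty$. A point $z\in\mathcal Z$ with $k(z)=1$ is called a *pass*.

For $p\ge1$ and $M>0$, the local class and its minimax risk are
$$\mathcal F_s(\delta):=\{f\text{ a density}:\ \|f\|_{(s)}\le M,\ \|f-f_0\|_{C^2(K)}\le\delta\},$$
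$$R(\hat\pi,f):=(E_f|\hat\pi-\pi(f)|^p)^{1/p},\qquad \mathcal R_n(s,\delta):=\inf_{\hat\pi}\sup_{f\in\mathcal F_s(\delta)}R(\hat\pi,f).$$

### 1.2 Our Results

Let $\Sigma_f$ be the union of the stable manifolds of the critical points of $f$ near the passes. Let $\nu$ be its unit normal pointing into $C_f$ (see Lemma 2.1). Put
$$\rho_t:=((wf)\circ\Phi_{-t})\det D\Phi_{-t},\qquad G_f:=\int_0^\infty\rho_t\,dt,$$
$$\ell_f(Y):=\int_{\Sigma_f}G_f\,Y\cdot\nu\,d\mathcal H,\qquad L_f(g):=\int_{C_f}wg\,dx+\ell_f(\nabla g).\tag{1.3}$$
Thus $G_f$ is the occupation density of the mass $wf$ as it climbs.

**Theorem 1.1** *Assume (MS) and let $0\le a<\min\{\kappa,1\}$. There is $\delta_0>0$ such that the following holds uniformly over functions $f$ and $f+g$ that lie within $\delta_0$ of $f_0$ in $C^2(K)$ and in a bounded subset of $C^4(\mathbb R^d)$:*
$$|\pi(f+g)-\pi(f)-L_f(g)|\lesssim\|g\|_{C^1}\|g\|_{C^3}.\tag{1.4}$$
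*Moreover, $\int_{\Sigma_f}G_f\,d\mathcal H\lesssim1$, and every compactly supported $C^1$ vector field $Y$ satisfies*
$$|\ell_f(Y)|\lesssim\|Y\|_\infty^{1-a}\big(\|Y\|_1+\|DY\|_1\big)^a.\tag{1.5}$$

We next define the estimators. Put $\varepsilon_n:=(\ln n/n)^{1/2}$ and
$$\omega_s(f,\varepsilon):=\sup\{L_f(g):\ \|g\|_{(s)}\le1,\ \|g\|_2\le\varepsilon\}.\tag{1.6}$$
Let $C_0$ be a large constant depending on $M$, $p$ and the wavelets.

From the first half of the sample, compute the empirical coefficients of those $\psi_\alpha$ whose support meets $K$ and for which $2^{|\alpha|d}\le n/\ln n$. Keep those exceeding $C_0\varepsilon_n$ in absolute value, and call the resulting sum $\tilde f$. Given $s$ and $\varepsilon$, set
$$c_\alpha:=L_{\tilde f}(\psi_\alpha),\qquad \bar c_\alpha:=\operatorname{sign}(c_\alpha)\min\{|c_\alpha|,\beta q_\alpha(s)\},\qquad A:=\sum_\alpha\bar c_\alpha\psi_\alpha .$$
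Here $\beta>0$ solves $\|A\|_2=\beta\varepsilon$, and $\beta:=0$ if there is no positive solution. With $P_n$ the empirical mean over the second half of the sample, let
$$\hat\pi(s,\varepsilon):=\pi(\tilde f)+P_nA-\int A\tilde f\,dx.\tag{1.7}$$

For known $s$ we use $\hat\pi_{n,s}:=\hat\pi(s,n^{-1/2})$. For unknown $s$, let $\hat s$ be the largest point $s'$ of the grid $\{s_d+i/\ln n:i\ge0\}\cap[s_d,\bar s]$ such that
$$|\hat\pi(s',\varepsilon_n)-\hat\pi(s'',\varepsilon_n)|\le2C_0\,\omega_{s''}(\tilde f,\varepsilon_n)\quad\text{for all grid points }s''\le s'.\tag{1.8}$$
The data-driven estimator is $\hat\pi_n:=\hat\pi(\hat s,\varepsilon_n)$.

Both estimators are truncated to $[0,1]$, and are set to $0$ if $\pi(\tilde f)$ or $L_{\tilde f}$ is undefined. They use $K$, $w$ and one point of the cluster to identify it. They need no other information on $f_0$.

**Theorem 1.2** *Assume (MS), let $s_d<s\le\bar s$ and $\|f_0\|_{(s)}<M$, and let $\delta$ be small. Put $r_n:=(\ln n/n)^{(2s-2)/(2s+2+d)}$, so that $r_n=o(n^{-\gamma})$. Then, for large $n$:*

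(i) *Uniformly over $f\in\mathcal F_s(\delta)$,*
$$R(\hat\pi_{n,s},f)\lesssim\omega_s(f,n^{-1/2})+r_n,\qquad R(\hat\pi_n,f)\lesssim\omega_s(f,\varepsilon_n)+r_n .$$

(ii) $\mathcal R_n(s,\delta)\gtrsim\omega_s(f_0,n^{-1/2})\gtrsim n^{-\gamma}$.

(iii) *If an estimator satisfies $R(\hat\pi,f_0)\lesssim n^{-c_1}\omega_s(f_0,\varepsilon_n)$ for some $c_1>0$, then $\sup_{\mathcal F_s(\delta)}R(\hat\pi,f)\gtrsim\omega_s(f_0,\varepsilon_n)$.*

The next theorem is the main result.

**Theorem 1.3** *Assume (MS), $s_d<s\le\bar s$ and $\|f_0\|_{(s)}<M$.*

(i) *If $\kappa>\gamma$, then $\mathcal R_n(s,\delta)\sim n^{-s/(2s+3)}$ for all small $\delta$.*

(ii) *If $\kappa<\gamma$, there is $\theta_1<\gamma$ such that $\mathcal R_n(s,\delta)\gtrsim n^{-\theta_1}$ for all small $\delta$.*

(iii) *If $\kappa\le\gamma$ and $\theta'<\dfrac{s+(d-1)\kappa}{2s+2+d}$, then $\mathcal R_n(s,\delta)\lesssim n^{-\theta'}$ for all small $\delta$.*

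*The upper bounds are attained by $\hat\pi_{n,s}$, and by $\hat\pi_n$ with $n/\ln n$ in place of $n$.*

**Remark 1.1** The threshold has a simple heuristic explanation. Orbits spending time $T$ near $z$ give weight $e^{-\mu T}$ to a boundary patch of area $e^{-\Lambda T}$. The error from that patch is about $e^{-\mu T}(ne^{-\Lambda T})^{-\gamma}$, which is summable in $T$ exactly when $\mu/\Lambda>\gamma$.

**Remark 1.2** Since $\gamma<1/2$, the binomial error $n^{-1/2}$ understates the minimax error in all these cases. On the other hand, the rate is always polynomially faster than the gradient rate $n^{-s/(2s+2+d)}$. The logarithm paid by $\hat\pi_n$ in (i) cannot be removed in general: apply Theorem 1.2(iii) when the hypotheses of (i) hold for two values of $s$.

**Theorem 1.4** *In addition to the assumptions of Theorem 1.3, suppose that every point of $\mathcal Z$ is a pass or a local minimum. This is automatic for $d=2$. Let*
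$$\theta:=\min_{z\text{ a pass}}\ \min_{t\ge0}\ \frac{s+\mu(z)t}{2s+3+\sum_{l=1}^{d-1}\min\{1,\lambda_l(z)t\}}.\tag{1.9}$$
*If $\theta'<\theta<\theta''$, then $n^{-\theta''}\lesssim\mathcal R_n(s,\delta)\lesssim n^{-\theta'}$ for all small $\delta$. The upper bound is attained by $\hat\pi_n$.*

**Remark 1.3** Let $f_0$ be the equal mixture of $N(\pm\Delta e_1,I_d)$ with $\Delta>1$, and take $a_0<f_0(0)$. Then $\mathcal Z=\{0\}$, and the Hessian at $0$ is proportional to $\operatorname{diag}(\Delta^2-1,-1,\dots,-1)$. Hence
$$\kappa=\frac{\Delta^2-1}{d-1},\qquad\theta=\min\Big\{\frac s{2s+3},\ \frac{s+\Delta^2-1}{2s+2+d}\Big\}.$$
So no larger exponent depending only on $s$, $d$ and $\kappa$ can be used in Theorem 1.3(iii).

**Remark 1.4** We do not treat $s\le s_d$. When $\kappa<\gamma$ and some $z\in\mathcal Z$ has $1<k(z)<d$, Theorem 1.2 still describes the risk through $\omega_s$, but we only bound its exponent.

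## 2 Some Lemmas and Propositions

Write $\Psi:=\Phi_1$. The phrase "small $\delta$" refers to the condition $\|f-f_0\|_{C^2(K)}\le\delta$, under which $\Psi$ is $C^1$-close on $K$ to the time-one map of $f_0$. Critical points and invariant manifolds belong to $f_0$ unless stated otherwise.

Write $z\to z'$ if $W^u(z)$ meets $W^s(z')$. We use the stable manifold theorem and three standard facts [3, 18].

**(F1)** (Inclination lemma.) If a $C^1$ disc of dimension $k(z)$ meets $W^s(z)$ transversally, its forward images contain discs converging in $C^1$ to the local unstable manifold of $z$.

**(F2)** Under (MS), the relation $z\to z'$ is transitive and equivalent to $z\in\overline{W^s(z')}$. Also $\overline{W^u(z)}=\bigcup_{z\to z'}W^u(z')$.

**(F3)** Orbit segments subconverge to broken orbits. In particular, if $f_i\to f_0$ in $C^2(K)$, $x_i\to x\in W^s(z)$ in $K$ and $t_i\to\infty$, then all limit points of $\Phi^{f_i}_{t_i}(x_i)$ lie in $\overline{W^u(z)}$.

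**Lemma 2.1** (i) *There is a smooth $\chi:\mathbb R^d\to[0,1]$, vanishing near $\mathcal Z$, such that $\chi_\tau:=\chi\circ\Psi^\tau\to1_{C_f}$ almost everywhere in $K$ as $\tau\to\infty$, for small $\delta$. If $x\in W^s(z)\cap\operatorname{int}K$ with $z\notin\mathcal Z$, then $\chi_\tau$ equals a fixed constant on a fixed neighbourhood of $x$, for all $\tau\ge\tau_0(x)$ and small $\delta$.*

(ii) *Let $k(z)=1$. Both branches of $W^u(z)\setminus\{z\}$ lie in basins. For small $\delta$, the local stable manifold of $f$ cuts a fixed neighbourhood of $z$ into two sides, each contained in one basin of $f$. Exactly one side lies in $C_f$ if and only if $z$ is a pass.*

*Proof* (i) Let $A_1$ be the union of the $W^u(z)$ for which $m$ is the only mode with $z\to m$. Let $A_0$ be the union of those for which $z\to m$ fails. By (F2), these sets are compact and disjoint, avoid $\mathcal Z$, and contain all other critical points.

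Choose $\chi=1$ near $A_1$ and $\chi=0$ near $A_0\cup\mathcal Z$. Almost every orbit of $f$ in $K$ tends to a mode, which gives the convergence. The last claim follows from (F3).

(ii) Each branch is an orbit, and it is transversal to the stable manifold that contains it. That manifold is therefore open, so it is a basin. A neighbourhood of a compact segment of the branch stays in the corresponding basin for small $\delta$.

An orbit starting close enough to $z$, off the local stable manifold, passes through one of these two neighbourhoods, according to its side. The last claim follows from (F2). □

The flow carries the picture in (ii) to every point of the stable manifold. Thus $\Sigma_f$ is locally a single $C^2$ hypersurface with $C_f$ on one side.

We shall let maps depend on a real parameter $\xi$. We write $D$ for the derivative in space, and $\partial$ for the derivative in space and $\xi$ together. For $b\ge1$, a $C^3$ map is called *$(R,b)$-bounded* if its derivatives $\partial^l$ have norm at most $Rb^{l-1}$ for $l=1,2,3$. By the chain rule, composition preserves this property with a new $R$. So does inversion, when the inverse has a bounded first derivative.

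For $z\in\mathcal Z$, put $k=k(z)$. Use coordinates $(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$, centred at $z$, along the positive and negative eigenspaces of the Hessian. Let
$$\mathbb B:=\{|u|\le r\},\qquad Q:=\mathbb B\times\{|v|\le r\}.$$
A *graph* is a $C^1$ map $\sigma:\mathbb B\to Q$ of the form $\sigma(u)=(u,\phi(u))$ with $\|D\phi\|\le1$. The local unstable manifold is a graph $\sigma_*$. If $k=d$, the variable $v$ is absent.

**Lemma 2.2** *There is $\vartheta<1$ such that the following holds for any $\eta>0$, if $r$ and then $\delta$ are small. Each graph $\sigma_0$ generates graphs $\sigma_T$ and injective maps $V_T:\mathbb B\to\mathbb B$ with $\sigma_T=\Psi\circ\sigma_{T-1}\circ V_T$. Moreover:*

(i) *$\|DV_T\|\le\vartheta$ and $\big|\ln|\det DV_T|+\mu\big|\le\eta$. On $Q$, $|\ln\det D\Psi-\mu+\Lambda|\le\eta$.*

(ii) *Given $\delta_1>0$, there is $T_0$ such that $\|\sigma_T-\sigma_*\|_{C^1}<\delta_1$ for all $T\ge T_0$ and small $\delta$. This holds for all $T\ge0$ if $\sigma_0$ is close enough to $\sigma_*$ in $C^1$.*

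(iii) *If $\Psi$ and $\sigma_0$ are $(R,b)$-bounded, then all $\sigma_T$ and $V_T$ are $(R',b)$-bounded, with $R'$ independent of $T$ and $b$. A composition $U$ of $T$ consecutive maps $V_t$ satisfies $\|\partial U\|\lesssim1$ and $\|\partial^2U\|\lesssim bT$.*

*Proof* On $Q$, the map $\Psi=(\Psi^u,\Psi^v)$ differs from $\exp\nabla^2f_0(z)$ by a map whose derivative is as small as we wish and whose values are small relative to $r$. Hence $u\mapsto\Psi^u(\sigma_{T-1}(u))$ is injective, expands, and covers $\mathbb B$. Its inverse is $V_T$. This is the usual graph transform, and it gives (i).

For (ii), let $T\to\infty$ and $\delta\to0$. Any limit of points on the graphs has its whole backward orbit in $Q$, so it lies on $\sigma_*$. Any limit of their tangent planes keeps slope at most one under all backward iterates, so it is tangent to $\sigma_*$. The finitely many $T<T_0$ are handled by continuity.

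For (iii), differentiate the identity
$$\phi_T\big(\Psi^u(u,\phi_{T-1}(u))\big)=\Psi^v(u,\phi_{T-1}(u)).$$
The highest derivative of $\phi_{T-1}$ has the coefficient $D_v\Psi^v-D\phi_T\,D_v\Psi^u$, of norm at most $\vartheta$. One derivative in $\xi$ gives
$$\|\partial_\xi\phi_T\|_\infty\le\vartheta\|\partial_\xi\phi_{T-1}\|_\infty+CR.$$
So $\partial_\xi\phi_T$ and $\partial_\xi V_T$ are bounded.

Consequently, the derivative of $(u,\xi)\mapsto(V_T(u),\xi)$ has norm at most one in the norm $\max\{|u|,C'|\xi|\}$, for large $C'$. In this norm, for $l=2$ and then $l=3$,
$$\|\partial^l\phi_T\|_\infty\le\vartheta\|\partial^l\phi_{T-1}\|_\infty+Cb^{l-1}.$$
This proves the first claim. The second follows by the chain rule in the same norm. □

The next two propositions are the core of the paper. Their constants do not depend on the time horizon $\tau$.

**Proposition 2.1** *Let $O$ be a bounded open subset of a Euclidean space. Let $\sigma^0:O\to\operatorname{int}K$ be a $C^1$ map, transversal at $y_0$ to the stable manifold through $\sigma^0(y_0)$. There are a neighbourhood $O'$ of $y_0$ and $\delta>0$ with the following property.*

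*Let $f$, a map $\sigma$ on $O$ and a function $\rho$ supported in $O'$ depend on $\xi$. Suppose that $\|f-f_0\|_{C^2(K)}<\delta$, $\|\sigma-\sigma^0\|_{C^1}<\delta$, and that $\Psi$ and $\sigma$ are $(R,b)$-bounded. Put $F_\tau(\xi):=\int\rho\,(\chi_\tau\circ\sigma)\,dy$. Then, for $\rho\in C^2$,*
$$|F_\tau''|\lesssim\|\rho\|_{2,b}:=\sum_{l=0}^2b^{2-l}\|\partial^l\rho\|_\infty.\tag{2.1}$$
*If $b=1$ and $\rho\in C^1$, then*
$$|F_\tau'|\lesssim\int(|\rho|+|\partial\rho|)\,dy,\tag{2.2}$$
$$\int_{O'}|\partial(\chi_\tau\circ\sigma)|\,dy\lesssim1.\tag{2.3}$$
*The norms are taken at the given $\xi$. The constants may depend on $R$, but not on $\tau$ or $b$.*

*Proof* If the assertion holds at every point of a compact set, a partition of unity extends it to a neighbourhood of that set. Let $\sigma^0(y_0)\in W^s(z)$. We use downward induction on the critical value $f_0(z)$.

*Step 1: $z\notin\mathcal Z$.* For $\tau\ge\tau_0$, the function $\chi_\tau\circ\sigma$ is constant near $y_0$ by Lemma 2.1(i). For bounded $\tau$ the estimates follow from the chain rule. This case includes all modes.

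*Step 2: reduction to graphs.* Let $z\in\mathcal Z$, and fix the box of Lemma 2.2 with $\eta<\mu$ and $\chi=0$ near $Q$. Choose $c\in(0,1/2)$ so that $|\Psi^u|\le r/2$ on $Q\cap\{|u|\le cr\}$. Let $0\le\zeta\le1$ be smooth, supported in $\{|u|\le cr\}$ and equal to one on $\{|u|\le cr/2\}$.

Consider the annulus $\mathbb A:=\{cr/2\le|u|\le r/2\}$. Each point of $\sigma_*(\mathbb A)$ flows to a higher critical point, and $\sigma_*$ is transversal there by (MS). By induction, the estimates hold on $\mathbb A$ for all maps within some distance $\delta_1$ of $\sigma_*$.

Write $y=(y',y'')$ with $y'\in\mathbb R^k$, in such a way that $\sigma^0(\cdot,y_0'')$ is transversal to $W^s(z)$ at $y_0'$. By (F1), after a fixed number $t_0$ of steps, a small piece of this slice becomes a graph as close to $\sigma_*$ as we wish, even over a slightly larger ball. The image of $y_0$ is then close to $z$.

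The same holds for all slices $\sigma(\cdot,y'')$ with $y''$ near $y_0''$, if $\delta$ is small. The resulting graphs and changes of variables are $(R',b)$-bounded. The case $\tau<t_0$ is covered by the chain rule.

By Fubini's theorem, it therefore suffices to treat a graph $\sigma_0$ and a function $\rho$ supported in $\{|u|\le cr\}$. By Lemma 2.2(ii), we may assume that every $\sigma_T$ is within $\delta_1$ of $\sigma_*$. These choices use only $C^1$-closeness, so they do not depend on $R$ or $b$.

*Step 3: splitting by exit time.* Put $\rho^{\rm in}_0:=\rho$ and, for $T\ge1$,
$$\rho_T^{\rm in}:=\zeta\,(\rho^{\rm in}_{T-1}\circ V_T)|\det DV_T|,\qquad\rho_T^{\rm out}:=(1-\zeta)(\rho^{\rm in}_{T-1}\circ V_T)|\det DV_T|.$$
Then $\rho^{\rm out}_T$ is supported in $\mathbb A$. For any continuous $H$, repeated changes of variables give
$$\int\rho\,H(\Psi^t\sigma_0)=\int\rho_t^{\rm in}H(\sigma_t)+\sum_{T=1}^t\int\rho_T^{\rm out}H(\Psi^{t-T}\sigma_T).\tag{2.4}$$
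Since $\chi=0$ on $Q$,
$$F_\tau=\sum_{T=1}^\tau\int\rho_T^{\rm out}\,(\chi_{\tau-T}\circ\sigma_T)\,du.\tag{2.5}$$
By Lemma 2.2(iii), the induction hypothesis applies to all these terms with one constant.

Let $U_T:=V_1\circ\dots\circ V_T$ and $J_T:=|\det DU_T|\le e^{-(\mu-\eta)T}$. Then
$$\rho_T^{\rm out}=(\rho\circ U_T)\,\zeta_T\,J_T,$$
where $\zeta_T$ is a product of $T$ cutoffs. By telescoping, $\sum_T\zeta_T\circ U_T^{-1}\le1$, each term being extended by zero. Lemma 2.2(iii) and the product rule give
$$|\partial^l(\zeta_TJ_T)|\lesssim(bT)^lJ_T,\qquad l=1,2.\tag{2.6}$$

*Step 4: the estimates.* By (2.6),
$$\|\rho_T^{\rm out}\|_{2,b}\lesssim T^2e^{-(\mu-\eta)T}\|\rho\|_{2,b}.$$
Summing in (2.5) proves (2.1).

Now let $b=1$. Changing variables back by $U_T$, we obtain
$$\sum_T\int(|\rho_T^{\rm out}|+|\partial\rho_T^{\rm out}|)\lesssim\int|\partial\rho|+\sum_TT\int_{U_T(\mathbb B)}|\rho|.$$
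The set $U_T(\mathbb B)$ lies in a slab of width $2r\vartheta^T$. As $\rho$ has compact support, the last integral is at most $2r\vartheta^T\|D\rho\|_1$. This proves (2.2).

For (2.3), take $\rho=\zeta$ and split $\int\rho\,|\partial(\chi_\tau\circ\sigma_0)|$ by exit time in the same way. We have $\chi_\tau\circ\sigma_0\circ U_T=\chi_{\tau-T}\circ\sigma_T$, and $\partial_\xi U_T$ is bounded. Hence the $T$th part is at most a constant times
$$\int_{\mathbb A}J_T\|(DU_T)^{-1}\|\,|\partial(\chi_{\tau-T}\circ\sigma_T)|\,du\lesssim\vartheta^{(k-1)T}.$$
Here we used $J_T\|(DU_T)^{-1}\|\le\|DU_T\|^{k-1}$ and the induction hypothesis.

If $k\ge2$, these bounds are summable. If $k=1$, then $\sigma_*(\mathbb A)$ lies in basins. For small $\delta_1$, Lemma 2.1 shows that the integrand vanishes once $\tau-T$ exceeds a fixed number, so only boundedly many terms remain. □

**Proposition 2.2** *Let $0\le a<\min\{\kappa,1\}$, and choose $\eta>0$ with $a(\Lambda(z)+3\eta)+2\eta<\mu(z)$ for all $z\in\mathcal Z$. For a $C^1$ vector field $Z$ with $\|Z\|_\infty\le1$, put*
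$$\Theta:=\sum_{t\ge0}e^{-\eta t}\big((|Z|+|DZ|)\circ\Psi^t\big)\det D\Psi^t .$$
*In the setting of Proposition 2.1 with $b=1$ and no parameter, and with smaller $O'$ and $\delta$,*
$$\sum_{t=0}^\tau e^{\eta t}\Big|\int\rho\,(Z\cdot\nabla\chi_{\tau-t})(\Psi^t\sigma)\,dy\Big|\lesssim\|\rho\|_{C^1}\Big(\int_{\operatorname{supp}\rho}\Theta(\sigma)\,dy\Big)^a,\tag{2.7}$$
*uniformly in $\tau$ and $Z$. For $a=0$ the last factor is one.*

*Proof* We first bound a single term. Keep $f$ fixed, and apply Proposition 2.1 at $\xi=0$ to the maps $\sigma+\xi e_i$ and the functions $\rho\,Z_i(\sigma)$. Summing over $i$, (2.3) and (2.2) give
$$\Big|\int\rho\,(Z\cdot\nabla\chi_\tau)(\sigma)\,dy\Big|\lesssim\|\rho\|_{C^1}\min\Big\{1,\int_{\operatorname{supp}\rho}\Theta(\sigma)\,dy\Big\}.\tag{2.8}$$
This is bounded by the right side of (2.7). Also, by definition,
$$(\Theta\circ\Psi^T)\det D\Psi^T\le e^{\eta T}\Theta.\tag{2.9}$$
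The flow of $f_0$ preserves transversality. Therefore (2.8) and (2.9) bound any fixed number of initial terms in (2.7).

We now repeat the preceding induction. If $z\notin\mathcal Z$, all terms vanish for $\tau\ge\tau_0$, and bounded $\tau$ has just been handled.

If $z\in\mathcal Z$, Step 2 reduces the claim to graphs, with Jensen's inequality used to integrate over the slices. The map $\sigma_*$ is transversal at every point, including $u=0$. So, after decreasing $\delta_1$, (2.8) holds on $\{|u|\le r/2\}$ for every $\sigma_T$.

Let $\rho_T'$ be either $\rho_T^{\rm in}$ or $\rho_T^{\rm out}$. As in (2.6),
$$\|\rho_T'\|_{C^1}\lesssim(1+T)e^{-(\mu-\eta)T}\|\rho\|_{C^1}.$$
Lemma 2.2(i) gives $J_T\det D\Psi^T(\sigma_0U_T)\ge e^{-(\Lambda+2\eta)T}$. Together with (2.9), this yields
$$\int_{\operatorname{supp}\rho_T'}\Theta(\sigma_T)\,du\le e^{(\Lambda+3\eta)T}\int_{\operatorname{supp}\rho}\Theta(\sigma_0)\,du.$$

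Insert (2.4) in each term of (2.7). Use (2.8) for the parts $\rho^{\rm in}_T$ and the induction hypothesis for the parts $\rho_T^{\rm out}$. We obtain the right side of (2.7) multiplied by
$$\sum_{T\ge0}(1+T)\exp\{[-\mu+2\eta+a(\Lambda+3\eta)]T\}<\infty .\qquad\square$$

The last two lemmas serve to evaluate $\omega_s$. Since $w$ is positive at critical points, integrating $\rho_t$ over $[T,T+1]$ shows that
$$G_f(x)\gtrsim\det D\Psi^{-T}(x)\tag{2.10}$$
whenever $\Psi^{-T}x$ lies in a small fixed neighbourhood of a critical point.

**Lemma 2.3** *Let $f=f_0$, and suppose that $G_f$ is integrable on $\Sigma_f$, as Theorem 1.1 will show. Let $\Sigma_0\subset\Sigma_f$ be a compact disc and $h$ be small. If $x_1,\dots,x_N\in\Sigma_0$ are $h$-separated, $N\ge1$ and $Nh^{2s+2+d}\lesssim\varepsilon^2$, then*
$$\omega_s(f_0,\varepsilon)+\varepsilon\gtrsim h^s\int_{\Sigma_f\cap\bigcup_iB(x_i,h)}G_f\,d\mathcal H .$$

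*Proof* Put
$$g(x):=h^s\sum_i\langle x-x_i,\nu(x_i)\rangle\, e^{-|x-x_i|^2/h^2}.$$
Separation gives $\|D^lg\|_\infty\lesssim h^{s+1-l}$ for each $l$, so $\|g\|_{(s)}\lesssim1$. Moreover, $\|g\|_2^2\le\|g\|_\infty\|g\|_1\lesssim Nh^{2s+2+d}$.

At $x\in\Sigma_f$, the normal derivative of the $i$th term is $h^se^{-|x-x_i|^2/h^2}$ times
$$\langle\nu(x),\nu(x_i)\rangle-2h^{-2}\langle x-x_i,\nu(x_i)\rangle\langle x-x_i,\nu(x)\rangle .$$
Near $\Sigma_0$, the set $\Sigma_f$ is a single $C^2$ hypersurface. So the last two inner products are $O(|x-x_i|^2)$, and the expression is at least $1/2$ when $|x-x_i|\le c\sqrt h$.

The terms with $|x-x_i|>c\sqrt h$ contribute $O(e^{-c'/h})=O(\varepsilon)$ in total. Finally, $\int_{C_f}wg=O(\varepsilon)$. A fixed multiple of $g$ in (1.6) gives the claim. □

**Lemma 2.4** *Let $z$ be a pass and $\eta>0$. Let $W$ be the local stable manifold of $f$ in $Q$. If $r$ and then $\delta$ are small, the following hold for all $T\ge0$.*

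(i) *For a Borel set $E$, the integral $\int_{E\cap\Psi^TW}\det D\Psi^{-T}\,d\mathcal H$ lies between the two numbers $e^{-(\mu\pm\eta)T}\mathcal H(W\cap\Psi^{-T}E)$.*

(ii) *For every ball, $\mathcal H(W\cap\Psi^{-T}B(x,h))\lesssim e^{\eta T}\prod_l\min\{1,he^{\lambda_lT}\}$.*

(iii) *For each $j$, the set $\Psi^TW$ is covered by at most $Ce^{\eta T}\prod_l\max\{1,e^{(\lambda_j-\lambda_l)T}\}$ balls of radius $e^{-\lambda_jT}$.*

*Proof* The ratio of the Jacobian of $\Psi|_W$ to $\det D\Psi$ is close to $e^{-\mu}$. A change of variables gives (i).

In the coordinate $v$, the map $\Psi|_W$ is $C^1$-close to $\operatorname{diag}(e^{-\lambda_l})$, where we order $\lambda_1\le\dots\le\lambda_{d-1}$. For (ii), let $j$ be the number of indices with $he^{\lambda_lT}<1$. The case $j=0$ is trivial. Otherwise $j=d-1$ or $\lambda_j<\lambda_{j+1}$.

Write $v=(v',v'')$ with $v'\in\mathbb R^j$. The cone $|v''|\le|v'|$ is preserved, both for tangent vectors and for differences of points. For fixed $v''$, the map $v'\mapsto(\Psi^Tv)'$ is therefore injective, with Jacobian at least $e^{-(\lambda_1+\dots+\lambda_j+\eta)T}$. Fubini's theorem gives (ii).

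For (iii) we use the covering argument of [12]. Fix a large $T_0$, and then take $r$ and $\delta$ small. The map $\Psi^{T_0}|_W$ sends a set of diameter $\varrho$ to within distance $e^{-\lambda_jT_0}\varrho$ of an ellipsoid with semi-axes $e^{-\lambda_lT_0}\varrho$. The image is thus covered by
$$C_d\prod_l\max\{1,e^{(\lambda_j-\lambda_l)T_0}\}$$
sets of diameter $e^{-\lambda_jT_0}\varrho$, where $C_d$ depends only on $d$. Choose $T_0$ with $C_d\le e^{\eta T_0}$ and iterate. □

## 3 Proofs of Theorems 1.1–1.4

*Proof of Theorem 1.1.* Choose a superlevel set $K'\subset\operatorname{int}K$ of $f_0$ whose interior contains $\operatorname{supp}w$ and all critical points. It is forward invariant for small $\delta$. The identity map is transversal everywhere, so Propositions 2.1 and 2.2 hold on $K'$ with $\sigma$ the identity.

For $g\ne0$, put
$$\bar g:=g/\|g\|_{C^1},\qquad b^2:=\|\bar g\|_{C^3}\ge1,\qquad f_\xi:=f+\xi\bar g\quad(0\le\xi\le\|g\|_{C^1}).$$
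The Landau–Kolmogorov inequality gives $\|\bar g\|_{C^2}\lesssim b$. Hence the field $\nabla f_\xi$ is $(R,b)$-bounded. By the variational equations, so is its time-one map, with a new $R$.

Apply (2.1) with $\rho=wf_\xi$. It gives $|F_\tau''|\lesssim b^2$, and so
$$\big|F_\tau(\|g\|_{C^1})-F_\tau(0)-\|g\|_{C^1}F_\tau'(0)\big|\lesssim\|g\|_{C^1}\|g\|_{C^3}.\tag{3.1}$$
By Lemma 2.1, $F_\tau(\xi)\to\pi(f_\xi)$. It remains to identify the limit of $F_\tau'(0)$.

For a vector field $Y$, define
$$Z:=\int_0^1(D\Phi_t\,Y)\circ\Phi_{-t}\,dt.$$
The map $Y\mapsto Z$ is bounded in the supremum norm and in $W^{1,1}$. For $Y=\nabla\bar g$, we have $\partial_\xi\Psi=Z\circ\Psi$ at $\xi=0$. Therefore
$$F_\tau'(0)=\int w\bar g\,\chi_\tau\,dx+\sum_{t=1}^\tau\int\rho_t\,Z\cdot\nabla\chi_{\tau-t}\,dx .$$

For any bounded $C^1$ field $Y$, integration by parts shows that the $t$th summand tends to
$$-\int_{C_f}\operatorname{div}(\rho_tZ)\,dx=-\int_{t-1}^t\int_{C_f}\operatorname{div}(\rho_{t'}Y)\,dx\,dt'.\tag{3.2}$$
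The equality follows by changing variables with the flow, which preserves $C_f$. By (2.7) with $a=0$, the summand is $O(e^{-\eta t}\|Y\|_\infty)$ uniformly in $\tau$. So the sum converges to
$$\ell(Y):=-\int_0^\infty\int_{C_f}\operatorname{div}(\rho_tY)\,dx\,dt .$$
Since $\int\Theta\,dx\lesssim\|Z\|_1+\|DZ\|_1$, (2.7) and homogeneity give the bound (1.5) for $\ell$.

We finally show that $\ell=\ell_f$. By (2.3), $C_f$ has finite perimeter in $\operatorname{int}K'$. By De Giorgi's theorem [13], the measure $D1_{C_f}$ vanishes on $\mathcal H$-null sets. In particular, it vanishes on the stable manifolds of dimension at most $d-2$. Lemma 2.1(ii) then gives
$$D1_{C_f}=\nu\,\mathcal H|_{\Sigma_f}\quad\text{in }\operatorname{int}K'.\tag{3.3}$$
Summing (3.2) over $t\le T$, we obtain
$$\Big|\int_{\Sigma_f}\Big(\int_0^T\rho_t\,dt\Big)Y\cdot\nu\,d\mathcal H\Big|\lesssim\|Y\|_\infty .$$
Take the supremum over $Y$ and let $T\to\infty$. As $\rho_t\ge0$, this proves $\int_{\Sigma_f}G_f\,d\mathcal H\lesssim1$. Fubini's theorem now gives $\ell=\ell_f$, and (1.4) follows from (3.1). □

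*Proof of Theorem 1.2.* The inequality $(2s-2)/(2s+2+d)>\gamma$ is equivalent to $2s^2-6>sd$. It holds because $sd<2s^2-2s$ and $s>3$. Thus $r_n=o(n^{-\gamma})$.

By (1.1), if $|g_\alpha|\lesssim\min\{q_\alpha(s),\varepsilon_n\}$ for all $\alpha$, then
$$\|g\|_{C^l}\lesssim\varepsilon_n^{\frac{s+1-l}{s+1+d/2}}\quad(l\le4),\qquad\|g\|_{C^1}\|g\|_{C^3}\lesssim r_n.\tag{3.4}$$
We use Bernstein's inequality in the following form. For a bounded function $H$, with probability at least $1-2e^{-x}$,
$$\Big|P_nH-\int Hf\Big|\lesssim\|H\|_2\sqrt{x/n}+\|H\|_\infty\,x/n.\tag{3.5}$$
The same holds for the first half of the sample. Events of probability $O(n^{-p})$ add $O(n^{-1})=O(r_n)$ to the risk, so we may discard them.

(i) Let $f^K$ be the part of the wavelet series of $f$ formed by the wavelets whose support meets $K$. It equals $f$ on $K$, so it has the same $\pi$ and the same $L$.

By (3.5), we may assume that all $O(n)$ empirical coefficients used for $\tilde f$ have error at most $C_0\varepsilon_n/2$. Considering kept and omitted coefficients separately, we get
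$$|f^K_\alpha-\tilde f_\alpha|\le|f_\alpha|\le Mq_\alpha(s),\qquad|f_\alpha^K-\tilde f_\alpha|\lesssim\varepsilon_n.\tag{3.6}$$
Put $\pi^*:=\pi(\tilde f)+L_{\tilde f}(f^K-\tilde f)$. Theorem 1.1 and (3.4) give $|\pi^*-\pi(f)|\lesssim r_n$.

Let $\varepsilon\le\varepsilon_n$, and let $g$ be admissible in (1.6). Expanding $\pi(f^K+g)-\pi(f^K)$ about $f^K$ and about $\tilde f$ gives $|L_{\tilde f}(g)-L_f(g)|\lesssim r_n$. Hence
$$\omega_s(\tilde f,\varepsilon)\le\omega_s(f,\varepsilon)+Cr_n.\tag{3.7}$$

If $\beta>0$, the function $A/\beta$ is admissible in (1.6). Evaluating $L_{\tilde f}$ on it gives
$$\sum_\alpha q_\alpha(s)|c_\alpha-\bar c_\alpha|+\varepsilon\|A\|_2\le\omega_s(\tilde f,\varepsilon).\tag{3.8}$$
If $\beta=0$, then $\sum_{c_\alpha\ne0}q_\alpha(s)^2\le\varepsilon^2$, and (3.8) follows by taking $g_\alpha=\operatorname{sign}(c_\alpha)q_\alpha(s)$. In both cases $\|A\|_\infty\lesssim\beta=\|A\|_2/\varepsilon$.

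Now
$$\hat\pi(s,\varepsilon)-\pi^*=\Big(P_nA-\int Af\Big)+\sum_\alpha(\bar c_\alpha-c_\alpha)(f_\alpha^K-\tilde f_\alpha).$$
By (3.6) and (3.8), the sum is at most $M\omega_s(\tilde f,\varepsilon)$ in absolute value. For $\varepsilon=n^{-1/2}$, (3.5) bounds the conditional $L^p$-norm of the first term by $C\varepsilon\|A\|_2$. With (3.7) and (3.8), this proves the bound for $\hat\pi_{n,s}$.

For $\varepsilon=\varepsilon_n$, take $x=(p+1)\ln n$ in (3.5). Outside an event of probability $O(n^{-p})$, the same argument gives
$$|\hat\pi(s',\varepsilon_n)-\pi^*|\le C_0\,\omega_{s'}(\tilde f,\varepsilon_n)\quad\text{for all grid points }s'\le s.$$
Let $s_*$ be the largest such grid point. Since $\omega_{s'}$ is nonincreasing in $s'$, the point $s_*$ satisfies (1.8). Thus $\hat s\ge s_*$, and
$$|\hat\pi(\hat s,\varepsilon_n)-\pi^*|\le3C_0\,\omega_{s_*}(\tilde f,\varepsilon_n).$$
For $2^{|\alpha|}\le n$ we have $q_\alpha(s_*)\le e\,q_\alpha(s)$. The higher levels of an admissible function have $C^1$-norm $O(n^{-3})$. Therefore $\omega_{s_*}(\tilde f,\varepsilon_n)\lesssim\omega_s(\tilde f,\varepsilon_n)+n^{-3}$, and (3.7) completes (i).

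(ii) and (iii). Near any $z\in\mathcal Z$, the function $1_{C_{f_0}}$ is not almost everywhere constant. By (3.3) and (F2),
$$z\to z'\ \text{ for some pass }z'.\tag{3.9}$$
In particular, a pass exists. On its local stable manifold $G_{f_0}\gtrsim1$, by (2.10). Apply Lemma 2.3 to a maximal $h$-separated subset of that manifold, with $h^{2s+3}=\varepsilon^2$. For small $\varepsilon$ this gives
$$\omega_s(f_0,\varepsilon)\gtrsim\varepsilon^{2\gamma}.\tag{3.10}$$

Let $\varepsilon\in\{n^{-1/2},\varepsilon_n\}$, and choose an admissible $g$ with $L_{f_0}(g)\ge\omega_s(f_0,\varepsilon)/2$. Let $\varphi\ge0$ be smooth, equal to one near $K$, and compactly supported in $\{f_0>a_0/2\}$. Put
$$g_1:=\varphi g-\varphi\,\frac{\int\varphi g}{\int\varphi},\qquad f_1:=f_0+cg_1 .$$
Then $\|g_1\|_{(s)}\lesssim1$, $\|g_1\|_2\lesssim\varepsilon$ and $L_{f_0}(g_1)=L_{f_0}(g)+O(\varepsilon)$. For a small fixed $c>0$ and large $n$, (3.4) shows that $f_1\in\mathcal F_s(\delta)$. By (1.4) and (3.10),
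$$2\Delta_n:=\pi(f_1)-\pi(f_0)\gtrsim\omega_s(f_0,\varepsilon).$$

For any estimator, let $E:=\{|\hat\pi-\pi(f_0)|\ge\Delta_n\}$. Outside $E$, the error at $f_1$ is at least $\Delta_n$. Since $\int(f_1-f_0)^2/f_0\le Cc^2\varepsilon^2$, the Cauchy–Schwarz inequality gives
$$P_{f_1}(E)^2\le e^{Cc^2n\varepsilon^2}P_{f_0}(E).$$
For $\varepsilon=n^{-1/2}$ and small $c$, either $P_{f_0}(E)\ge1/16$ or $P_{f_1}(E)\le1/2$. This proves (ii).

In (iii), take $\varepsilon=\varepsilon_n$ and $Cc^2<c_1$. Markov's inequality gives $P_{f_0}(E)\lesssim n^{-c_1}$. Hence $P_{f_1}(E)\to0$, which proves (iii). □

*Proof of Theorem 1.3.* By Theorem 1.2, it suffices to bound $\omega_s$. Let $g$ be admissible in (1.6). The term $\int_{C_f}wg$ is $O(\varepsilon)$.

Write $g=\sum_{j,i\ge0}g_{ji}$, where $g_{ji}$ collects the coefficients of level $j$ with $2^{-i-1}<|g_\alpha|/q_\alpha(s)\le2^{-i}$. Let $N_{ji}$ be their number, and put $h=2^{-j}$. Then
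$$N_{ji}\le4^{i+1}\varepsilon^2h^{-2s-2-d},\qquad\|\nabla g_{ji}\|_\infty\lesssim2^{-i}h^s,\tag{3.11}$$
and the $W^{1,1}$-norm of $\nabla g_{ji}$ is $O(2^{-i}h^sN_{ji}h^{d-1})$. Theorem 1.1 gives
$$|\ell_f(\nabla g_{ji})|\lesssim2^{-i}h^s\min\{1,(N_{ji}h^{d-1})^a\}.\tag{3.12}$$

(i) Choose $\gamma<a<\min\{\kappa,1/2\}$. Summing (3.12) over $i$ gives at most
$$Ch^s\min\{1,(\varepsilon^2h^{-2s-3})^a\}.$$
As $a>\gamma$, these terms decay geometrically on both sides of $h=\varepsilon^{2/(2s+3)}$. Thus $\omega_s(f,\varepsilon)\lesssim\varepsilon^{2\gamma}$ uniformly on $\mathcal F_s(\delta)$. The lower bound is Theorem 1.2(ii).

(iii) Choose $0<a<\kappa$ with $\theta'<\theta_a:=(s+(d-1)a)/(2s+2+d)$. Since $a<\theta_a<\gamma$, we may increase $\theta'$ so that $a\le\theta'<\theta_a$. As $N_{ji}$ is an integer, $N_{ji}^a\le N_{ji}^{\theta'}$. So (3.12) is at most
$$C\,\varepsilon^{2\theta'}\,2^{-i(1-2\theta')}\,h^{(\theta_a-\theta')(2s+2+d)}.$$
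Summing over $i$ and $j$ gives $\omega_s(f,\varepsilon)\lesssim\varepsilon^{2\theta'}$.

(ii) Take $f=f_0$, and choose $z\in\mathcal Z$ and $\eta>0$ with $\mu+3\eta<\gamma\Lambda$. Use a small box from Lemma 2.2. By (3.9) and (MS), the graph $\sig_*$ crosses $\Sigma_f$ transversally at some point with $|u|<r/2$, where $\sig_*$ denotes $\sigma_*$. Let $\Sigma_0$ be a small disc of $\Sigma_f$ around that point.

Let $\sigma_T^v$ be the graphs generated by the horizontal graphs $u\mapsto(u,v)$, $|v|\le r$. Put
$$E_T:=\Sigma_0\cap\bigcup_v\sigma_T^v(\mathbb B).$$
For large $T$, Lemma 2.2(ii) shows that all these graphs cross $\Sigma_0$ with uniform transversality. Hence, for each $v$ and small $h$, the set of $u$ with $\operatorname{dist}(\sigma_T^v(u),E_T)\le h$ has measure $\gtrsim h$.

The map $(u,v)\mapsto\sigma_T^v(u)$ is injective, with Jacobian $J_T\det D\Psi^T\ge e^{-(\Lambda+2\eta)T}$. So the $h$-neighbourhood of $E_T$ has volume $\gtrsim he^{-(\Lambda+2\eta)T}$.

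Take $T:=\lceil t\ln(1/h)\rceil$ with a small fixed $t>0$. By the volume bound, we can select
$$N\sim h^{1-d}e^{-(\Lambda+2\eta)T}$$
points of $E_T$ that are $h$-separated.

The map $\Psi^{-1}$ is Lipschitz and $t$ is small. So the first $T$ backward iterates of any point within $h$ of $E_T$ stay within $o(1)$ of $Q$. By (2.10), $G_f\gtrsim e^{(\Lambda-\mu-\eta)T}$ at all such points.

Now choose $h$ by $h^{2s+3+\Lambda t}=\varepsilon^2$. Then $Nh^{2s+2+d}\lesssim\varepsilon^2$, and Lemma 2.3 yields
$$\omega_s(f_0,\varepsilon)+\varepsilon\gtrsim h^s\,Nh^{d-1}e^{(\Lambda-\mu-\eta)T}\gtrsim\varepsilon^{2\theta_1},\qquad\theta_1:=\frac{s+(\mu+3\eta)t}{2s+3+\Lambda t}<\gamma .$$
Since $\theta_1<1/2$, the added $\varepsilon$ is negligible. Theorem 1.2(ii) finishes the proof. □

*Proof of Theorem 1.4.* Taking $t=0$ in (1.9) shows that $\theta\le\gamma$.

*Lower bound.* The ratio in (1.9) is monotone between its breakpoints and tends to infinity with $t$. Its minimum is therefore attained at $t=0$ or at some $t=1/\lambda_j(z)$. The first case is covered by (3.10).

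In the second case, take $f=f_0$ and $h=e^{-\lambda_jT}$. By (2.10) and Lemma 2.4(i),
$$\int_{\Psi^TW}G_f\,d\mathcal H\gtrsim h^{(\mu+\eta)t}.$$
By Lemma 2.4(iii), a maximal $h$-separated subset of $\Psi^TW$ has a cardinality $N$ with
$$Nh^{2s+2+d}\lesssim h^{\,2s+3+\sum_l\min\{1,\lambda_lt\}-\eta t}.$$
Choose $T$ so that the right side is of order $\varepsilon^2$. For small $\eta$, Lemma 2.3 gives $\omega_s(f_0,\varepsilon)\gtrsim\varepsilon^{2\theta''}$. Now apply Theorem 1.2(ii).

*Upper bound.* We may assume $\theta'>0$. Choose $\eta$ with $2\eta<(1-\theta'/\theta)\mu(z)$ for every pass, and fix the boxes of Lemma 2.4. We claim that every $x\in K'$ other than a pass has a neighbourhood on which, for small $\delta$, either $\Sigma_f$ is absent or $G_f$ is bounded in $C^1$.

If the forward limit of $x$ is not in $\mathcal Z$, the first alternative holds by Lemma 2.1. Otherwise, consider the backward orbit of $x$ under $f_0$. If it leaves $K$, then $\rho_t=0$ near $x$ for all large $t$.

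If it stays in $K$, it tends to a critical point, which belongs to $\mathcal Z$ by (F2). This point is not a pass, because the unstable branches of a pass lie in basins. So it is a local minimum. Near $x$ we then have $\|D\Phi_{-t}\|\lesssim e^{-ct}$. Liouville's formula
$$\det D\Phi_{-t}=\exp\Big(-\int_0^t(\operatorname{div}\nabla f)\circ\Phi_{-t'}\,dt'\Big)$$
gives $\|\rho_t\|_{C^1}\lesssim e^{-ct}$ there. Both descriptions persist for small $\delta$, which proves the claim.

Take a partition of unity on $K'$ subordinate to these neighbourhoods and to the boxes around the passes. By (3.3) and integration by parts, each piece of $\ell_f$ attached to one of the neighbourhoods satisfies (1.5) for all $a\in[0,1]$. As in Theorem 1.3(i), it contributes $O(\varepsilon^{2\gamma})$ to $\omega_s$.

It remains to bound $\int_WG_f|\nabla g|\,d\mathcal H$ for each pass. By the claim, $G_f$ is bounded on $W\setminus\Psi W$. Iterating the identity
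$$G_f=\int_0^1\rho_t\,dt+(G_f\circ\Psi^{-1})\det D\Psi^{-1}$$
gives
$$G_f\lesssim\sum_{T\ge0}1_{\Psi^TW}\det D\Psi^{-T}\qquad\mathcal H\text{-almost everywhere on }W.$$

The support of $g_{ji}$ is covered by $O(N_{ji})$ balls of radius $h=2^{-j}$. Lemma 2.4(i)–(ii) and (3.11) show that
$$\int_WG_f|\nabla g_{ji}|\,d\mathcal H\lesssim2^{-i}h^s\sum_{T\ge0}e^{-(\mu-2\eta)T}\min\Big\{1,\ 4^i\varepsilon^2h^{-2s-3}\prod_l\min\{h^{-1},e^{\lambda_lT}\}\Big\}.$$
Put $J:=j\ln2$. By (1.9),
$$\theta\Big((2s+3)J+\sum_l\min\{J,\lambda_lT\}\Big)\le sJ+\mu T.$$
Using $\min\{1,x\}\le x^{\theta'}$, we find that the term indexed by $(i,j,T)$ is at most
$$C\,\varepsilon^{2\theta'}\,2^{-i(1-2\theta')}\exp\{-(1-\theta'/\theta)(sJ+\mu T)+2\eta T\}.$$
This is summable over $i$, $j$ and $T$. Hence $\omega_s(f,\varepsilon)\lesssim\varepsilon^{2\theta'}$ uniformly on $\mathcal F_s(\delta)$.

Theorem 1.2(i) now gives the upper bound for $\hat\pi_n$. The logarithm is absorbed by starting from a slightly larger $\theta'$. □
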